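# Sobol-CPI beyond the nonparametric bound: Optimal Variance, Double Robustness and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobol-CPI estimates the Total Sobol Index of a feature by resampling the residuals of its regression on the other features. Reyero Lobo, Neuvial and Thirion (2025) showed that it reaches the nonparametric efficiency bound when these residuals are independent of the other features and the learners converge faster than $n^{-1/4}$. We show that the same hypotheses allow a smaller variance. We compute the **exact efficiency bound** for an arbitrary residual law and attain it with **Projected Sobol-CPI**, which needs no extra model evaluation. The variance is divided by $17/7$ on their nonlinear benchmark, and the ratio can be infinite.

For the quadratic loss, we also weaken the rate conditions to a **doubly robust** one and give a corresponding lower bound. Finally, we treat arbitrary losses and several additive relations at once, and derive shorter **confidence intervals**.

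## 1. Introduction

Flexible predictors are often fitted to learn which inputs carry information about an outcome. A common target is the Total Sobol Index (TSI), the increase in optimal risk when one feature is withheld. It can be estimated by refitting without the feature, as in Leave One Covariate Out (LOCO; Williamson et al., 2023). One can also keep a single model and redraw the feature given the others, as in Conditional Permutation Importance (CPI; Chamma et al., 2023).

Reyero Lobo, Neuvial and Thirion (2025), henceforth RNT, connected the two approaches. Their Theorem 4.2 states that a variant of CPI, Sobol-CPI, has the same asymptotic variance $V_{\rm np}$ as LOCO. This variance is optimal when nothing is known about the distribution. Their theorem, however, assumes that the feature is a function of the others plus an independent innovation. We determine how much precision this assumption is worth, and how to obtain it from black-box learners.

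Our contributions are:

- the efficiency bound $V^\star\le V_{\rm np}$ for every innovation law, including discrete laws and other laws of infinite Fisher information (Theorem 3.3);
- *Projected Sobol-CPI*, which attains $V^\star$ at the rates assumed by RNT, without estimating a density or a score (Theorem 4.3);
- a *double robustness* property for important features, under which the model as a whole may converge arbitrarily slowly (Theorem 4.4);
- an extension to any loss, with a further gain when several coordinates or the output have additive noise (Theorem 4.6).

The proofs are deferred to the appendices.

## 2. Framework

### 2.1 Setting

We have three independent i.i.d. samples from a law $P_0$ of $(X,y)\in\mathbb R^p\times\mathbb R$: a training set, a calibration set of size $B\to\infty$, and a test set of size $n$. Fix $j$ and write $X=(W,Z)$, with $W=X^j$ and $Z=X^{-j}$. Let
$$m(X)=\mathbb E[y\mid X],\quad \mu(Z)=\mathbb E[y\mid Z],\quad \nu(Z)=\mathbb E[W\mid Z],\quad \zeta=y-m(X).$$
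The learners $\hat m,\hat\nu$ are fitted on the training set. We write $Pu=\int u\,dP$ and $\|\cdot\|$ for the $L^2(P_0)$ norm, holding fitted functions fixed.

**Definition 2.1 (TSI).** For a loss $\ell$, let $\Delta=\ell(\mu(Z),y)-\ell(m(X),y)$. The TSI is $\psi=\mathbb E\Delta$.

Throughout, $\mathbb E\Delta^2<\infty$. We set $\varphi=\Delta-\psi$ and $V_{\rm np}=\|\varphi\|^2$.

**Assumption 2.2 (Additive innovation).** The variable $\varepsilon=W-\nu(Z)$ is independent of $Z$.

Let $F$ and $Q$ be the laws of $\varepsilon$ and $Z$. We identify functions of $X$ with functions of $(\varepsilon,Z)$. RNT state this assumption for all coordinates, but their proof uses only the one under study. The others are exploited in Section 4.3.

**Assumption 2.3 (Bregman loss).** We have $\mathbb Ey^4<\infty$ and $\ell(v,y)=\Phi(y)-\Phi(v)-\Phi'(v)(y-v)$, with $\Phi$ convex on $\mathbb R$. The subgradient $\Phi'$ grows at most linearly and is almost surely continuous at $m(X)$ and at $\mu(Z)$.

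This covers the quadratic loss, the 0–1 loss without ties, and the deviance with probabilities bounded away from 0 and 1. With $\gamma=\Phi'(m)-\Phi'(\mu)$, it gives
$$\Delta=\ell(\mu,m)+\gamma\zeta,\qquad 0\le\ell(v,v')\le|v-v'|\,|\Phi'(v)-\Phi'(v')|.\tag{1}$$

### 2.2 Related work

Let $e_1,\dots,e_B$ be the innovations of the calibration points. Let $\hat e_k$ be their residuals under $\hat\nu$, with empirical law $\hat F$. For test point $i$, put $\tilde x_{ik}=(\hat\nu(Z_i)+\hat e_k,Z_i)$.

**Definition 2.4 (Sobol-CPI; RNT).** Let $\hat\mu(z)=\frac1B\sum_k\hat m(\hat\nu(z)+\hat e_k,z)$ and $\hat\Delta=\ell(\hat\mu(Z),y)-\ell(\hat m(X),y)$. Then $\hat\psi_{\rm SCPI}=\frac1n\sum_i\hat\Delta_i$.

RNT assume additive innovation, a Lipschitz $m$, $o_P(n^{-1/4})$ rates for both learners, and the regularity conditions of Williamson et al. (2023). Their proof also needs $B/\sqrt n\to\infty$. We use the following consequences of these hypotheses, where
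$$r=\|\hat\nu-\nu\|,\qquad \omega=r+B^{-1/2}+n^{-1/2}.$$

**Assumption 2.5 (Accuracy).**

- (H1) $P_0(\hat\Delta-\Delta)=o_P(n^{-1/2})$ and $\|\hat\Delta-\Delta\|=o_P(1)$.
- (H2) $\omega=o_P(n^{-1/4})$.

In RNT, (H1) comes from conditions A1 and B1–B3, and (H2) from B3. By Chebyshev's inequality, (H1) yields their expansion
$$\hat\psi_{\rm SCPI}-\psi=\tfrac1n\textstyle\sum_i\varphi(X_i,y_i)+o_P(n^{-1/2}).\tag{2}$$

Other efficiency results for Sobol indices from one i.i.d. sample also take the unrestricted model as their benchmark (Da Veiga and Gamboa, 2013; Williamson et al., 2023; Dette and Han, 2026). Floodgate (Zhang and Janson, 2020) uses the law of $W$ given $Z$ to obtain lower confidence bounds. It depends on $\hat m$ only through its variation in $W$, an idea we reuse in Section 4.2.

That independent errors improve efficiency is classical, as is the corresponding tangent space when the Fisher information is finite. Schick (1993) treats functionals of a smooth regression function. Müller (2009) and Schulz (2010) treat expectations of known functions, in parametric and nonparametric regression respectively. Here the integrand is unknown, $F$ is arbitrary, and all we know about $\hat\nu$ is an $L^2$ rate.

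We borrow two further ideas. Functions of a residual with zero mean derivative are insensitive to first-order regression errors (Mackey et al., 2018; Wornbard et al., 2026). Efficiency corrections can be fitted by least squares (Peng and Schick, 2005).

## 3. Efficiency under additive innovation

### 3.1 The efficiency bound

The Fisher information of $F$ is $I=\sup (Fh')^2/Fh^2$, over $h\in C_c^\infty$ with $Fh^2>0$. It is finite if and only if $F$ has an absolutely continuous density $f$ with $s=-f'/f\in L^2(F)$, and then $I=Fs^2$ (Huber and Ronchetti, 2009, Theorem 4.2). In that case $Fh'=F[hs]$ and $Fs=0$. **When $I=\infty$ we set $s=0$.**

For $u\in L^2(F\otimes Q)$, let $u^\circ=u-\mathbb E[u\mid\varepsilon]-\mathbb E[u\mid Z]+\mathbb Eu$. By independence, $u\mapsto u^\circ$ is an orthogonal projection. Define
$$R=\{u\in L^2(F\otimes Q):\ \mathbb E[u\mid\varepsilon]=\mathbb E[u\mid Z]=\mathbb E[u\,s(\varepsilon)\mid Z]=0\}.$$

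**Lemma 3.1 (Removable variance).** Let $g=\mathbb E[\Delta\mid X]$. The projection of $\varphi$, and of $g$, on $R$ is
$$\rho=g^\circ-s(\varepsilon)\,\mathbb E[g^\circ s(\varepsilon)\mid Z]/I.\tag{3}$$
The function $\varphi^\star=\varphi-\rho$ has variance $V^\star=V_{\rm np}-\|\rho\|^2$, which equals
$$\mathbb E\operatorname{Var}(\Delta\mid X)+\operatorname{Var}\mathbb E[\Delta\mid\varepsilon]+\operatorname{Var}\mathbb E[\Delta\mid Z]+\frac{\operatorname{Var}\mathbb E[\Delta s(\varepsilon)\mid Z]}{I}.$$

The next assumption is used only for lower bounds.

**Assumption 3.2 (Regular output).** The law of $y$ given $X=x$ has a version, defined for all $x$, such that:

- $m(\cdot,z)$ is $L(z)$-Lipschitz, with $\mathbb EL(Z)^4<\infty$;
- $\mathbb E[\zeta^4\mid X=x]$ is bounded;
- $\sigma^2(x)=\mathbb E[\zeta^2\mid X=x]$ is either bounded away from zero or identically zero.

**Theorem 3.3 (Lower bound).** Let Assumptions 2.2, 2.3 and 3.2 hold, and let $v<V^\star$. There is a path $(P_t)$ through $P_0$ satisfying Assumptions 2.2 and 3.2, with $\|m_t-m\|_\infty+\|\nu_t-\nu\|_\infty=O(t)$, along which every estimator $T_n$ based on $n$ observations satisfies
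$$\sup_{A>0}\ \liminf_{n\to\infty}\ \sup_{|t|\le A/\sqrt n}\ n\,\mathbb E_{P_t}\big(T_n-\psi(P_t)\big)^2\ge v.\tag{4}$$

The estimator may depend on $P_0$. The bound therefore holds even if the statistician is handed $m$ and $\nu$, whose errors under these alternatives are $O(n^{-1/2})$.

### 3.2 When is Sobol-CPI optimal?

**Proposition 3.4 (Equality case).** Take the quadratic loss, Assumption 2.2, and $m$ continuous in $w$. Suppose that the support of $F$ is an interval, and that either $I=\infty$ or $s$ is strictly increasing in its interior. Then $V^\star=V_{\rm np}$ if and only if $|m(X)-\mu(Z)|$ is almost surely a function of $\varepsilon$ alone.

This applies to Gaussian, logistic, uniform and exponential innovations. Equality holds in linear models, and fails as soon as the size of the innovation's effect depends on the other features.

## 4. Projected Sobol-CPI

We subtract from Sobol-CPI an estimate of $\frac1n\sum_i\rho(X_i)$. By (1), $g=\ell(\mu,m)$. The predictions that Sobol-CPI already computes thus give a table of estimates of $g$, with mean error $\eta$:
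$$G_{ik}=\ell\big(\hat\mu(Z_i),\hat m(\tilde x_{ik})\big),\qquad \eta=\frac1{nB}\sum_{i,k}|G_{ik}-g(e_k,Z_i)|.$$

Formula (3) involves a score that may not exist. We avoid it by fitting each row of the table with a curve of zero average slope. Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|h\|_{\mathcal H}^2=\sum_{l=0}^3\int (h^{(l)})^2$. This norm dominates $\|h\|_\infty$, $\|h'\|_\infty$ and $\|h''\|_\infty$.

**Definition 4.1 (Projected Sobol-CPI).** Fix $\Lambda\ge1$. Let $G^\circ$ be $G$ minus its row and column means, plus its overall mean. Let $h_i$ be the minimizer of least $\mathcal H$-norm of
$$\frac1B\sum_k\big(G^\circ_{ik}-h(\hat e_k)\big)^2\quad\text{over}\quad \hat{\mathcal K}=\{h:\|h\|_{\mathcal H}\le\Lambda,\ \hat Fh'=0\}.$$
With $\chi_i=h_i-\frac1n\sum_lh_l$, set
$$\hat c_i=\chi_i\big(W_i-\hat\nu(Z_i)\big)-\hat F\chi_i,\qquad \hat\psi_{\rm P}=\frac1n\sum_i(\hat\Delta_i-\hat c_i).$$

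Each fit is a convex smoothing problem in one variable, whatever the value of $p$.

### 4.1 Asymptotic efficiency

Let $r_m$ be the sum of the $L^2$ errors of $\hat m$ under $P_0$ and under the law of the resampled points. RNT apply their rate condition to both.

**Lemma 4.2 (Validity of the table).** Let Assumptions 2.2 and 2.3 hold, with $m$ uniformly Lipschitz in $w$ and $r_m+\omega=o_P(1)$. Then $\eta=o_P(1)$. If $\Phi'$ is Lipschitz, then $\eta=O_P(r_m+\omega)$ and $P_0(\hat\Delta-\Delta)=O_P(r_m^2+\omega^2)$.

**Theorem 4.3 (Efficiency).** Let Assumptions 2.2 and 2.5 hold, with $F$ arbitrary, and let $\eta=o_P(1)$.

1. For fixed $\Lambda$, $\sqrt n(\hat\psi_{\rm P}-\psi)\Rightarrow\mathcal N(0,V_\Lambda)$ with $V^\star\le V_\Lambda\le V_{\rm np}$. The second inequality is strict whenever $V^\star<V_{\rm np}$, and $V_\Lambda\to V^\star$ as $\Lambda\to\infty$.
2. There are deterministic sequences $\Lambda\to\infty$ with $\Lambda(\eta+\sqrt n\,\omega^2)+\Lambda^2\omega=o_P(1)$. For each of them,
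$$\hat\psi_{\rm P}-\psi=\frac1n\sum_i\varphi^\star(X_i,y_i)+o_P(n^{-1/2}),$$
so that $\sqrt n(\hat\psi_{\rm P}-\psi)\Rightarrow\mathcal N(0,V^\star)$.

Part 1 requires no knowledge of the rates. In part 2, $\Lambda=\log n$ works whenever $\eta+\omega=O_P(n^{-1/4}/\log n)$. Rotating a fixed number of folds through the three roles and averaging gives the same expansion with $n$ the total sample size, which matches Theorem 3.3.

### 4.2 Double robustness for the quadratic loss

Split the error of the model into a part that ignores $W$ and a remainder:
$$b=\big\|\mathbb E[\hat m-m\mid Z]\big\|,\qquad a=\big\|\hat m-m-\mathbb E[\hat m-m\mid Z]\big\|.$$

**Theorem 4.4 (Double robustness).** Take the quadratic loss, Assumption 2.2 and $\mathbb Ey^4<\infty$. Suppose that $\hat m$ is $L$-Lipschitz in $w$ for a fixed $L$, and that $\hat m,\hat\nu$ are consistent in $L^4$. Then
$$P_0(\hat\Delta-\Delta)=O_P(a^2+\omega^2+b\omega),\qquad\|\hat\Delta-\Delta\|=o_P(1),\qquad\eta=O_P(a+\omega).$$
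In particular, if $B\asymp n$, Theorem 4.3 applies as soon as $a^2+r^2+br=o_P(n^{-1/2})$.

With a parametric sampler, $b$ may thus vanish arbitrarily slowly. Only the effect of the studied feature must be learned faster than $n^{-1/4}$.

For a converse, we use the structure-agnostic formulation of Balakrishnan et al. (2023). Given $a,b,r\in(0,1]$, let $\mathcal P$ be the set of laws with $p=2$, additive innovation and $m$ 2-Lipschitz in $w$, under which $\hat m(w,z)=w$ and $\hat\nu=0$ have errors at most $a,b,r$.

**Proposition 4.5 (Sharpness).** Let $\Gamma=a^2+r^2+\min(a,br)$. For every $n$ and every estimator $T_n$,
$$\sup_{P\in\mathcal P}P^n\big(|T_n-\psi(P)|\ge\Gamma/4\big)\ge1/2.$$

When $a\ge br$, no estimator can therefore improve on the order $a^2+r^2+br$.

### 4.3 Arbitrary losses and several additive relations

Call *relation* $l$ the statement that Assumption 2.2 holds for $(X^l,X^{-l})$, and *relation* $y$ the same statement for $(y,X)$. Each relation has its own space $R_l$. For a set $\mathcal J$ of valid relations, let $\varphi_{\mathcal J}$ be the projection of $\varphi$ on $\bigcap_{l\in\mathcal J}R_l^\perp$, and let $V_{\mathcal J}=\|\varphi_{\mathcal J}\|^2$. In particular, $V_{\{j\}}=V^\star$.

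**Theorem 4.6 (Several relations).**

1. Take any loss. Assume (H1), and (H2) for the learner of each relation in $\mathcal J$. The estimators $\hat\psi_N$ of Appendix E are asymptotically normal, with variances at most $V_{\rm np}$ that tend to $V_{\mathcal J}$ as $N\to\infty$. If $N$ grows slowly enough with $n$, then $\sqrt n(\hat\psi_N-\psi)\Rightarrow\mathcal N(0,V_{\mathcal J})$.
2. Let $j\in\mathcal J\subset\{1,\dots,p\}$, and let Assumptions 2.3 and 3.2 hold. Then (4) holds with $v=V_{\mathcal J}$ along a path that, for each $l\in\mathcal J$, is within Hellinger distance $o(t)$ of the laws satisfying relation $l$.

Thus $V_{\mathcal J}$ is optimal when each relation holds up to an error too small to be detected from $n$ observations.

**Corollary 4.7 (Explicit cases).**

1. For the quadratic loss and $\mathcal J=\{j,y\}$, $V_{\mathcal J}=V^\star-4\psi(\sigma^2-1/I_y)$, where $\zeta$ has variance $\sigma^2<\infty$ and Fisher information $I_y$.
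2. Let $\mathcal J=\{1,\dots,p\}$, with independent inputs of infinite Fisher information, such as uniform ones. Then $V_{\mathcal J}=\mathbb E\operatorname{Var}(\Delta\mid X)+\sum_l\operatorname{Var}\mathbb E[\Delta\mid X^l]$. Under Assumptions 2.3 and 3.2, (4) holds for each $v<V_{\mathcal J}$ along a path satisfying all $p$ relations exactly.
3. Let $\mathcal J=\{1,\dots,p\}$, with $X$ a nondegenerate Gaussian vector in which no coordinate is independent of the rest. Then, whatever $m$, the function $\mathbb E[\varphi_{\mathcal J}\mid X]$ is a polynomial of degree at most $\max(p,4)$.

## 5. Confidence intervals and Inference

Let $\hat V$ be the empirical variance of the terms $\hat\Delta_i-\hat c_i$.

**Corollary 5.1 (Wald intervals).** In either part of Theorem 4.3, $\hat V$ converges in probability to the limiting variance. If that variance is positive, $\hat\psi_{\rm P}\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.

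In part 2, the length relative to the Sobol-CPI interval tends to $(V^\star/V_{\rm np})^{1/2}$. For a null feature both variances vanish, and testing still calls for separate tools such as those of RNT.

## 6. Explicit examples

Both examples use the quadratic loss. The values are exact, and we report no simulations.

**Nonlinear benchmark.** RNT study $y=X_0X_1\mathbb 1_{X_2>0}+2X_3X_4\mathbb 1_{X_2<0}$ with correlated standard Gaussian inputs. For the feature $X_0$, we have $\varepsilon\sim\mathcal N(0,\tau^2)$ and $\Delta=\varepsilon^2U$, where $U=X_1^2\mathbb 1_{X_2>0}$. By symmetry, $\mathbb EU=1/2$, $\mathbb EU^2=3/2$ and $\mathbb E[\Delta s(\varepsilon)\mid Z]=0$. Hence
$$V_{\rm np}=\tfrac{17}4\tau^4,\qquad V^\star=\tfrac12\tau^4+\tfrac54\tau^4=\tfrac74\tau^4.$$
An estimator at the nonparametric bound needs about 2.4 times as many observations for the same precision.

**Infinite gain.** Let $X$ be uniform on $[-\pi,\pi]^2$ and $y=\cos(W+Z)$. Both coordinates have additive innovations and $m$ is Lipschitz. Here $\mu=0$, $I=\infty$ and $\Delta=\frac12+\frac12\cos(2W+2Z)$. Thus $V_{\rm np}=1/8$ and $V^\star=0$. The error of Sobol-CPI is of exact order $n^{-1/2}$, while that of $\hat\psi_{\rm P}$ in Theorem 4.3(2) is $o_P(n^{-1/2})$.

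## 7. Conclusion

The assumption that justifies residual resampling also lowers the efficiency bound for the TSI. We computed the new bound for every innovation law and attained it by smoothing predictions that Sobol-CPI already produces.

Two limitations remain. Reaching $V^\star$ exactly, rather than arbitrarily closely, uses a tuning sequence whose admissible growth depends on the learners' rates. With several relations, our general lower bound allows undetectable violations of each one, and we removed this allowance only in the setting of Corollary 4.7(2).

## A. Notation Glossary

| Symbol | Description |
|---|---|
| $F,\ s,\ I$ | Law, score and Fisher information of $\varepsilon$ |
| $e_k,\ \hat e_k,\ \hat F$ | Calibration innovations, residuals, and empirical law of the residuals |
| $\delta=\nu-\hat\nu$ | Difference between a residual and its innovation |
| $\omega,\ \eta$ | Errors of the sampler and of the table |
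| $\lVert\cdot\rVert_F$ | Norm of $L^2(F)$ |

For a random $V$, $U=O_P(V)$ means $|U|\le V\cdot O_P(1)$. We pass from conditional moments to such bounds by Markov's inequality without further comment.

## B. Proofs for the efficiency bound

### B.1 Proof of Lemma 3.1

Let $d(Z)=\mathbb E[g^\circ s\mid Z]=\mathbb E[\Delta s\mid Z]-\mathbb E[\Delta s]$. Since $Fs=0$ and $Qd=0$, we have $\rho\in R$. Moreover,
$$\varphi^\star=(\Delta-g)+(\mathbb E[\Delta\mid\varepsilon]-\psi)+(\mathbb E[\Delta\mid Z]-\psi)+s(\varepsilon)d(Z)/I.\tag{5}$$
The four terms are orthogonal to each other and to $R$. ∎

### B.2 Proof of Theorem 3.3

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. If $(P_t)$ is differentiable in quadratic mean at $0$ with score $S\ne0$, and $\psi(P_t)$ has derivative $\dot\psi$ at $0$, then (4) holds with $v=\dot\psi^2/\|S\|^2$. We may assume $V^\star>0$.

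**Step 1: paths.** Choose bounded functions $\alpha(e)$, $\beta(z)$, $c(z)$ and $u(x)$, with $\alpha$ continuous, $u$ Lipschitz and $F\alpha=Q\beta=0$. Take $c=0$ if $I=\infty$. Let $\zeta_M$ be $\zeta$ clipped to $[-M,M]$, and set
$$\lambda(x,y)=u(x)\,\frac{\zeta_M-\mathbb E[\zeta_M\mid x]}{\mathbb E[\zeta\zeta_M\mid x]}.$$
If $\sigma^2\equiv0$, take $u=\lambda=0$ instead. Otherwise the denominator is $\sigma^2(x)+O(M^{-2})$ uniformly in $x$. So $\lambda$ is bounded for large $M$, and tends to $u\zeta/\sigma^2$ in $L^2$ as $M\to\infty$.

Under $P_t$, draw independently $Z\sim(1+t\beta)Q$ and $E\sim(1+t\alpha)F$. Put $W=\nu(Z)+tc(Z)+E$, and draw $y$ from $(1+t\lambda)P_0(dy\mid X)$. Then $m_t=m+tu$ and $\nu_t=\nu+tc+t\int e\,\alpha\,dF$. Assumptions 2.2 and 3.2 hold for small $t$.

The path is differentiable in quadratic mean, with score
$$S=\alpha(\varepsilon)+\beta(Z)+c(Z)s(\varepsilon)+\lambda.$$
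This is immediate if $c=0$. Otherwise, with $e=w-\nu(z)$, the root density with respect to $dw\,Q(dz)\,P_0(dy\mid x)$ is
$$\sqrt{p_t}=\sqrt{f(e-tc)}\,\Big[1+\tfrac t2\big(\alpha(e-tc)+\beta+\lambda\big)+O(t^2)\Big].$$
Since $\sqrt f$ has weak derivative $-s\sqrt f/2\in L^2(\mathbb R)$, its translates are differentiable in $L^2(\mathbb R)$. The claim follows by dominated convergence.

Every such $S$ is orthogonal to $R$. By (1) and (5), these scores approximate $\varphi^\star$ in $L^2$: let $u$ approach $\sigma^2\gamma$ for the first term of (5), and use $\alpha,\beta,c$ for the other three.

**Step 2: derivative of the TSI.** For a Bregman loss, $\mathbb E\ell(v,y)-\mathbb E\ell(\mathbb Ey,y)=\ell(v,\mathbb Ey)$. Hence
$$\psi(P_t)=P_t\Delta-P_t\ell(\mu,\mu_t)+P_t\ell(m,m_t).$$
We have $|m_t-m|\le C|t|$. The Lipschitz condition, $F\alpha=0$ and $\mathbb E|\varepsilon|<\infty$ give $|\mu_t-\mu|\le C|t|(1+L)$. By Assumption 3.2, the fourth moments of $m,\mu,\zeta,L$ under $P_t$ are bounded.

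The differences $\Phi'(m_t)-\Phi'(m)$ and $\Phi'(\mu_t)-\Phi'(\mu)$ tend to zero $P_0$-almost surely. As $P_t\to P_0$ in total variation, they also do so in $P_t$-probability. Their fourth moments are bounded, so their $L^2(P_t)$ norms vanish. By (1) and Cauchy–Schwarz, the last two terms of $\psi(P_t)$ are $o(t)$.

Next, $|\Delta|\le C(1+m^2+\mu^2+\zeta^2)$, so $P_t\Delta^2$ is bounded. Write
$$\frac{P_t\Delta-P_0\Delta}t=\int\frac{\sqrt{p_t}-\sqrt{p_0}}t\cdot\Delta\big(\sqrt{p_t}+\sqrt{p_0}\big).$$
The first factor converges in $L^2$ to $S\sqrt{p_0}/2$. The second is bounded in $L^2$ and converges on each set $\{|\Delta|\le K\}$, so it converges weakly to $2\Delta\sqrt{p_0}$. Thus $\dot\psi=\mathbb E[\varphi S]=\mathbb E[\varphi^\star S]$. As $S\to\varphi^\star$, the ratio $\dot\psi^2/\|S\|^2$ tends to $V^\star$. ∎

### B.3 Proof of Proposition 3.4

Let $D_z(e)=m(\nu(z)+e,z)-\mu(z)$, so that $g(e,z)=D_z(e)^2$ and $FD_z=0$. If $g$ depends on $e$ only, then $g^\circ=0$ and $\rho=0$.

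Conversely, let $\rho=0$. By (3), for $z,z'$ in a set of full measure, $q=D_z^2-D_{z'}^2$ is $F$-almost everywhere an affine function of $s$. Being continuous, $q$ is constant or strictly monotone on the support. In the second case $I<\infty$, so $F$ has no atoms.

Suppose that $q\not\equiv0$ on the support. The subsets $A_+=\{q>0\}$ and $A_-=\{q<0\}$ of the support are then intervals of total mass one. The function $D_z$ has constant sign on $A_+$, and $D_{z'}$ has constant sign on $A_-$. Since both are centered,
$$\int_{A_+}|D_z|\le\int_{A_-}|D_z|\le\int_{A_-}|D_{z'}|\le\int_{A_+}|D_{z'}|\le\int_{A_+}|D_z|,$$
with integrals against $F$. The second inequality is strict if $F(A_-)>0$, and the last one if $F(A_+)>0$. This is a contradiction, so $q\equiv0$. ∎

## C. Proof of Theorem 4.3 (Efficiency)

### C.1 The slope constraint

**Lemma C.1.** The closure of $\{h\in\mathcal H:Fh'=0\}$ in $L^2(F)$ is $s^\perp$.

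*Proof.* The space $C_c^\infty$ is dense in both $\mathcal H$ and $L^2(F)$. Let $u\in L^2(F)$ be orthogonal to the set. The form $h\mapsto F[uh]$ vanishes on the kernel of $h\mapsto Fh'$, so $F[uh]=\theta\,Fh'$ on $\mathcal H$ for some $\theta\in\mathbb R$. If $\theta=0$, then $u=0$. Otherwise Cauchy–Schwarz gives $I<\infty$, and $Fh'=F[sh]$ gives $u=\theta s$. Conversely, $s$ is orthogonal to the set. ∎

Let $\mathcal K=\{h:\|h\|_{\mathcal H}\le\Lambda,\ Fh'=0\}$. It is convex and weakly compact, so its image in $L^2(F)$ is closed and convex. Let $\pi_\Lambda(\cdot,z)$ be the $L^2(F)$ projection of $g^\circ(\cdot,z)$ on $\mathcal K$, and let $\rho_\Lambda=\pi_\Lambda^\circ$. Since $\pi_\Lambda(\cdot,z)\perp s$, we have $\rho_\Lambda\in R$.

Projections on increasing closed convex sets converge to the projection on the closure of their union. By Lemma C.1 and (3), $\pi_\Lambda(\cdot,z)\to\rho(\cdot,z)$ in $L^2(F)$. The norms are dominated by $\|g^\circ(\cdot,z)\|_F$, so
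$$\|\rho_\Lambda-\rho\|\le\|\pi_\Lambda-\rho\|\to0\quad\text{as }\Lambda\to\infty.\tag{6}$$
This argument applies to any $g\in L^2(F\otimes Q)$, with $\rho$ its projection on $R$.

### C.2 Expansion of the correction

Let $\mathcal G$ be generated by the training set, the calibration set and $Z_1,\dots,Z_n$. Given $\mathcal G$, the test innovations $\varepsilon_i$ are i.i.d. with law $F$.

**Proposition C.2.** Let Assumption 2.2 hold, with $\omega=o_P(1)$. Take any $g\in L^2(F\otimes Q)$, any $\mathcal G$-measurable table $G$, and any deterministic sequence $\Lambda\ge1$. With $T=\Lambda\eta+\Lambda^2\omega$,
$$\frac1n\sum_i\big(\hat c_i-\rho_\Lambda(X_i)\big)=O_P\Big(\Lambda r\omega+\sqrt{T/n}\Big),\qquad\frac1n\sum_i\big(\hat c_i-\rho_\Lambda(X_i)\big)^2=O_P(T).$$

*Proof.* We use repeatedly that a mean of $B$ i.i.d. vectors $U_k$ in a Hilbert space has variance at most $\mathbb E\|U_1\|^2/B$. The mean of $\delta^2$ over the test or calibration set is $O_P(r^2)$.

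**Step 1: the constraint sets.** The forms $h\mapsto h(e)$ and $h\mapsto h'(e)$ are represented by vectors in the unit ball of $\mathcal H$. If $K_e$ represents the first, then $h(e)^2=\langle K_e\otimes K_e,h\otimes h\rangle$. Replacing $\hat e_k$ by $e_k$ through the bounds on $h'$ and $h''$, and then applying the variance bound, gives
$$|(\hat F-F)h|+|(\hat F-F)h'|=O_P(\Lambda\omega),\qquad|(\hat F-F)h^2|=O_P(\Lambda^2\omega),\tag{7}$$
uniformly over $\|h\|_{\mathcal H}\le\Lambda$.

The form $h\mapsto Fh'$ is nonzero: take $|h'|\le1$ with $h'=1$ on a large interval. By (7), the norm of $h\mapsto\hat Fh'$ is then bounded below with probability tending to one.

Project $h\in\mathcal K$ orthogonally in $\mathcal H$ on the kernel of the empirical form. This yields an element of $\hat{\mathcal K}$, and moves $h$ by $|\hat Fh'|$ divided by the norm of that form. The same argument works in the other direction. So $\mathcal K$ and $\hat{\mathcal K}$ are at Hausdorff distance $O_P(\Lambda\omega)$ in $\mathcal H$.

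**Step 2: the criteria.** Write $g_i=g^\circ(\cdot,Z_i)$ and $\pi_i=\pi_\Lambda(\cdot,Z_i)$. Then $h_i$ minimizes $\hat J_i$ on $\hat{\mathcal K}$, and $\pi_i$ minimizes $J_i$ on $\mathcal K$, where
$$\hat J_i(h)=\hat Fh^2-\frac2B\sum_kG^\circ_{ik}h(\hat e_k),\qquad J_i(h)=Fh^2-2F[g_ih].$$

Double centering multiplies the mean absolute value of a table by at most 4, and removes terms that depend on one index only. The row, column and overall means of $(g_i(e_k))$ are centered, with variance at most $\|g^\circ\|^2/\min(n,B)$. Hence
$$\frac1{nB}\sum_{i,k}|G^\circ_{ik}-g_i(e_k)|\le4\eta+O_P(\omega).$$

We make three replacements in the linear term of $\hat J_i$. Each cost is a supremum over $\|h\|_{\mathcal H}\le\Lambda$, averaged over $i$.

- Replacing $G^\circ_{ik}$ by $g_i(e_k)$ costs $O_P(\Lambda\eta+\Lambda\omega)$.
- Replacing $h(\hat e_k)$ by $h(e_k)$ costs $O_P(\Lambda r)$, by Cauchy–Schwarz.
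- Replacing the mean over $k$ by $F[g_ih]$ costs $O_P(\Lambda B^{-1/2})$, by the variance bound for $U_k=g_i(e_k)K_{e_k}$ given $Z_i$.

Together with (7), this gives
$$\frac1n\sum_i\ \sup_{\|h\|_{\mathcal H}\le\Lambda}|\hat J_i(h)-J_i(h)|=O_P(T).\tag{8}$$

**Step 3: the fitted curves.** By Step 1, choose $\tilde h_i\in\mathcal K$ close to $h_i$, and $\tilde\pi_i\in\hat{\mathcal K}$ close to a representative of $\pi_i$ in $\mathcal K$. All these distances are $O_P(\Lambda\omega)$, uniformly in $i$. On the ball of radius $\Lambda$, the function $J_i$ is $2(\Lambda+\|g_i\|_F)$-Lipschitz.

Using $\hat J_i(h_i)\le\hat J_i(\tilde\pi_i)$ and (8), we obtain $\frac1n\sum_i[J_i(\tilde h_i)-J_i(\pi_i)]=O_P(T)$. As $\pi_i$ is a projection on a convex set, $\|\tilde h_i-\pi_i\|_F^2\le J_i(\tilde h_i)-J_i(\pi_i)$. Thus $\frac1n\sum_i\|h_i-\pi_i\|_F^2=O_P(T)$.

Put $d_i=\chi_i-F\chi_i-\rho_\Lambda(\cdot,Z_i)$. This is the $F$-centered version of
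$$(h_i-\pi_i)-\frac1n\sum_l(h_l-\pi_l)-\Big(\frac1n\sum_l\pi_l-\int\pi_\Lambda(\cdot,z)\,dQ(z)\Big).$$
The last bracket has expected squared norm at most $\Lambda^2/n$. Therefore
$$\frac1n\sum_i\|d_i\|_F^2=O_P(T).\tag{9}$$

**Step 4: the test residuals.** Let $\delta_i=\delta(Z_i)$. We have $\sum_i\chi_i=0$ and $\|\chi_i\|_{\mathcal H}\le2\Lambda$. Taylor's formula gives
$$\frac1n\sum_i\hat c_i=\frac1n\sum_i\chi_i(\varepsilon_i+\delta_i)=\frac1n\sum_i\big(\chi_i(\varepsilon_i)-F\chi_i\big)+\frac1n\sum_i\delta_i\chi_i'(\varepsilon_i)+O_P(\Lambda r^2).$$

The first mean on the right is $\frac1n\sum_i[\rho_\Lambda(X_i)+d_i(\varepsilon_i)]$. Given $\mathcal G$, the $d_i(\varepsilon_i)$ are independent and centered. By (9), their mean is $O_P(\sqrt{T/n})$.

The second mean is where the slope constraint acts. Since $\hat F\chi_i'=0$, its conditional expectation is $\frac1n\sum_i\delta_i(F-\hat F)\chi_i'$, which is $O_P(\Lambda r\omega)$ by (7). Its conditional standard deviation is $O_P(\Lambda r/\sqrt n)$. This proves the first claim.

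The second claim follows from (7), (9) and
$$|\hat c_i-\rho_\Lambda(X_i)|\le|d_i(\varepsilon_i)|+2\Lambda|\delta_i|+|(\hat F-F)\chi_i|.\qquad∎$$

### C.3 Proofs of Theorem 4.3 and Corollary 5.1

As $\eta+\sqrt n\omega^2+\omega=o_P(1)$, its product with $\Lambda^2$ is still $o_P(1)$ when $\Lambda$ diverges slowly enough. In both parts, (2) and Proposition C.2 give
$$\hat\psi_{\rm P}-\psi=\frac1n\sum_i(\varphi-\rho_\Lambda)(X_i,y_i)+o_P(n^{-1/2}).$$
The function $\rho_\Lambda-\rho$ is deterministic and centered, so (6) and Chebyshev's inequality prove part 2.

For part 1, $V_\Lambda=\|\varphi-\rho_\Lambda\|^2=V^\star+\|\rho-\rho_\Lambda\|^2$, which tends to $V^\star$. Since $0\in\mathcal K$,
$$\mathbb E[\varphi\rho_\Lambda]=\mathbb E[g^\circ\pi_\Lambda]\ge\|\pi_\Lambda\|^2\ge\|\rho_\Lambda\|^2.$$
Hence $V_\Lambda\le V_{\rm np}-\|\pi_\Lambda\|^2$. If $\pi_\Lambda=0$, then almost every $g^\circ(\cdot,z)$ is orthogonal to the symmetric set $\mathcal K$, and Lemma C.1 gives $\rho=0$. This proves strictness.

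By (H1), Proposition C.2 and (6), the terms $\hat\Delta_i-\hat c_i$ approach $\Delta_i-\rho_\Lambda(X_i)$ in part 1, and $\Delta_i-\rho(X_i)$ in part 2, in empirical $L^2$ norm. The law of large numbers and Slutsky's lemma give the corollary. ∎

### C.4 Proof of Lemma 4.2

By the Lipschitz condition, $\hat m(\hat\nu(z)+\hat e_k,z)-m(\nu(z)+e_k,z)$ has root mean square $O_P(r_m+r)$ over $k$ and $z\sim Q$. The mean over $k$ of the second term is within $O_P(B^{-1/2})$ of $\mu$ in $L^2(Q)$. So $\|\hat\mu-\mu\|=O_P(r_m+\omega)$.

The linear growth of $\Phi'$ gives
$$|\ell(v',u')-\ell(v,u)|\le C(1+|u|+|v|+|u'|+|v'|)(|u-u'|+|v-v'|)+|u-v|\,|\Phi'(v')-\Phi'(v)|.$$
By Cauchy–Schwarz, $\eta=O_P(r_m+\omega+\|\Phi'(\hat\mu)-\Phi'(\mu)\|)$. Assumption 2.3 and Vitali's theorem make $u\mapsto\Phi'(u)$ continuous in $L^2$ at $\mu$, so $\eta=o_P(1)$.

The claims for a Lipschitz $\Phi'$ follow from this bound, from (1), and from $P_0(\hat\Delta-\Delta)=P_0\ell(\hat\mu,\mu)-P_0\ell(\hat m,m)$. ∎

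## D. Proofs of the double robustness

### D.1 Proof of Theorem 4.4

Write $\hat m-m=u+v$ with $u=\mathbb E[\hat m-m\mid Z]$. Let $\kappa=\hat\mu-\mathbb E[\hat m\mid Z]$, so that $\hat\mu-\mu=u+\kappa$. Then
$$|\kappa(z)|\le L|\delta(z)|+\frac LB\sum_k|\hat e_k-e_k|+|\kappa_0(z)|,$$
where $\kappa_0(z)$ is the centered mean of the i.i.d. variables $\hat m(\nu(z)+e_k,z)$. Given the training set, $\mathbb E\|\kappa_0\|_4^4\le C\|\hat m\|_4^4/B^2$. Hence $\|\kappa\|=O_P(\omega)$ and $\|\kappa\|_4=o_P(1)$.

Since $u\perp v$,
$$P_0(\hat\Delta-\Delta)=\|u+\kappa\|^2-\|u+v\|^2=2\langle u,\kappa\rangle+\|\kappa\|^2-a^2.$$
This is the first claim. The second follows from Hölder's inequality and the $L^4$ consistency of $\hat m$ and $\hat\mu$.

For the third, the point $x_{ik}=(\nu(Z_i)+e_k,Z_i)$ has the law of $X$, and
$$[\hat m(\tilde x_{ik})-\hat\mu(Z_i)]-[m(x_{ik})-\mu(Z_i)]=\hat m(\tilde x_{ik})-\hat m(x_{ik})+v(x_{ik})-\kappa(Z_i).$$
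The right side has root mean square $O_P(a+\omega)$. The squares of the two brackets are $G_{ik}$ and $g(e_k,Z_i)$, so Cauchy–Schwarz concludes. ∎

### D.2 Proof of Proposition 4.5

Let $Z$ be uniform on $[0,1]$, and let $N_1,N_2$ be standard Gaussian, all independent. Cut $[0,1]$ into $K$ equal cells. Let $\xi$ equal $+1$ on one half of each cell and $-1$ on the other, the order being chosen by independent fair coins.

Each construction below defines laws $P_\xi$. Replacing $\xi(Z)$ by an independent fair sign $S$ defines a law $\bar P$. When the $Z_i$ fall in distinct cells, the $\xi(Z_i)$ are independent fair signs. So the average of $P_\xi^n$ is within total variation $n^2/K$ of $\bar P^n$.

*First construction.* Let $W=N_1$ and $y=(1+a\xi(Z))W+N_2$. Under $P_\xi$ the errors are $(a,0,0)$ and $\psi=1+a^2$. Under $\bar P$ they vanish and $\psi=1$.

*Second construction.* Let $b'=\min(b,a/(2r))$, $W=r\xi(Z)+N_1$ and $y=W+b'\xi(Z)+N_2$. Under $P_\xi$ the errors are $(0,b',r)$ and $\psi=1$. Under $\bar P$, the pair $(W,y)$ is independent of $Z$, and $m=w+b'\tanh(rw)$. The errors are at most $(2b'r,0,0)$, and
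$$\psi\ge\mathbb EW^2+2b'\,\mathbb E[WS]=1+r^2+2b'r.$$

All these laws belong to $\mathcal P$, and one construction has a gap in $\psi$ of at least $\Gamma/2$. The two-point argument bounds the supremum below by $(1-n^2/K)/2$. Let $K\to\infty$. ∎

## E. Proofs for several relations

### E.1 Proof of Theorem 4.6

**Part 1.** For each relation, fix a countable set of compactly supported Lipschitz functions $g(e,z)$ that is uniformly dense in $C_c$. It is dense in $L^2$ of every probability law. Enumerate by $q$ the triples $(l,g,\Lambda)$ with $l\in\mathcal J$ and $\Lambda$ a positive integer.

For each triple, apply Definition 4.1 to relation $l$ with the table $g(\hat e_k,Z_i)$, for which $\eta=O_P(r)$. Proposition C.2 yields terms $\hat c_i^q$ and a function $\rho^q\in R_l$ whose differences have mean $o_P(n^{-1/2})$ and mean square $o_P(1)$. By (6), the $\rho^q$ span a dense subspace of $\sum_lR_l$.

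Let $\hat\theta$ minimize $\frac1n\sum_i(\hat\Delta_i-\sum_{q\le N}\theta_q\hat c_i^q)^2+|\theta|^2/N$, and define
$$\hat\psi_N=\frac1n\sum_i\Big(\hat\Delta_i-\sum_{q\le N}\hat\theta_q\hat c_i^q\Big).$$
For fixed $N$, the empirical second moments converge, and the $\rho^q$ are centered. So $\hat\theta$ converges in probability to the minimizer $\theta^N$ of $\|\varphi-\sum_{q\le N}\theta_q\rho^q\|^2+|\theta|^2/N$. By (2), $\hat\psi_N$ is asymptotically linear with influence function $\varphi_N=\varphi-\sum_q\theta^N_q\rho^q$.

Comparing with $\theta=0$ gives $\|\varphi_N\|^2\le V_{\rm np}$. Comparing with each finitely supported $\theta$ gives $\limsup_N\|\varphi_N\|^2\le V_{\mathcal J}$. Since $\|\varphi_N\|^2=V_{\mathcal J}+\|\varphi_N-\varphi_{\mathcal J}\|^2$, we get $\varphi_N\to\varphi_{\mathcal J}$. A diagonal argument keeps the remainder $o_P(n^{-1/2})$ when $N$ diverges slowly enough.

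**Part 2.** We may assume $V_{\mathcal J}>0$. We have $\varphi_{\mathcal J}=\gamma\zeta+u(X)$, with $u$ centered and orthogonal to each $R_l$. By (3), for each $l$ the function $u$ has the form $\alpha(\varepsilon_l)+\beta(X^{-l})+c(X^{-l})s_l(\varepsilon_l)$. Step 1 of Appendix B.2 thus gives paths satisfying relation $l$ whose scores tend to $\varphi_{\mathcal J}$.

Take such paths $P^{(k)}_t$ for $l=j$, and let $P_t=P_t^{(k(t))}$, where $k(t)\to\infty$ slowly enough as $t\to0$. This path has score $\varphi_{\mathcal J}$. By Step 2 of Appendix B.2, $\dot\psi=\mathbb E[\varphi\varphi_{\mathcal J}]=V_{\mathcal J}$, which gives (4).

Finally, two paths with scores $S,S'$ satisfy $\|\sqrt{p_t}-\sqrt{p'_t}\|_2/|t|\to\|S-S'\|/2$. Comparing $P_t$ with the paths for relation $l$ gives the Hellinger bound. ∎

### E.2 Proof of Corollary 4.7

**Part 1.** The space $R_y$ is orthogonal to functions of $X$, hence to $R_j$. For relation $y$, the doubly centered part of $\varphi$ is $2(m-\mu)\zeta$. If $I_y<\infty$, integration by parts gives $\mathbb E[\zeta s_y(\zeta)]=1$. By (3), the projection on $R_y$ is $2(m-\mu)(\zeta-s_y/I_y)$. Its squared norm is $4\psi(\sigma^2-1/I_y)$.

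**Part 2.** Here $R_l$ is the sum of the Hoeffding subspaces indexed by sets that contain $l$ and have at least two elements. So $\sum_lR_l$ consists of all interactions, which gives the formula. For the lower bound, repeat Appendix B.2 with $c=0$ and with $1+t\beta$ replaced by $\prod_{l\ne j}(1+t\alpha_l(x^l))$, for bounded centered $\alpha_l$. The inputs remain independent, and the scores approximate $\varphi_{\mathcal J}$.

**Part 3.** Center $X$ and let $\Omega$ be its precision matrix, so that $\varepsilon_l=(\Omega X)_l/\Omega_{ll}$. The space $R_l$ is spanned by products of Hermite polynomials of degree at least 2 in $\varepsilon_l$ and at least 1 in $X^{-l}$.

Let $u_d$ be the Hermite component of total degree $d$ of $\mathbb E[\varphi_{\mathcal J}\mid X]$. Orthogonality to $R_l$ shows that $u_d$ is a multiple $q_l(\varepsilon_l)$ of the Hermite polynomial of degree $d$, plus a polynomial affine in $x^l$.

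Choose $k\ne l$ with $\Omega_{lk}\ne0$. Then $\partial_k^2\partial_l^2u_d$ is a nonzero multiple of both $q_l^{(4)}(\varepsilon_l)$ and $q_k^{(4)}(\varepsilon_k)$. The forms $\varepsilon_l$ and $\varepsilon_k$ are linearly independent, so $q_l^{(4)}$ is constant. For $d\ge5$ this forces $q_l=0$ for every $l$. Then $u_d$ is affine in each coordinate, and it vanishes if also $d>p$. ∎
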